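# Limit sets of max-stable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit sets of scaled sample clouds have been calculated for several parametric families of max-stable distributions. We determine all the sets that can arise in exponential margins, in every dimension and with no assumption on the spectral measure. They are in one-to-one correspondence with a class of closed cones. In two dimensions they are possibly degenerate polygons from an explicit list, and we give a necessary and sufficient condition on the spectral measure for the limit set to exist. The same cones govern the speed of convergence to a max-stable limit. From any limit set $G$ in exponential margins we read off a coefficient $\sigma(G)\in[0,1]$. Among distributions with limit set $G$, the tail dependence function can converge at a polynomial speed if and only if $\sigma(G)<1$, and the supremum of the possible exponents is $1/\sigma(G)-1$.

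## 1 Introduction

The extremes of a multivariate sample can be summarized in several ways. The classical summary is the vector of componentwise maxima, whose limit laws are the max-stable distributions. These are indexed by a spectral measure on the unit simplex, and the same measure describes threshold exceedances through the generalized Pareto distributions (Resnick, 1987; Rootzén et al., 2018).

A second summary is the shape of the whole sample. In light-tailed margins, the scaled sample cloud often converges onto a deterministic limit set (Davis et al., 1988; Kinoshita and Resnick, 1991). Balkema and Nolde (2010) and Nolde (2014) related this set to asymptotic independence and to the residual tail dependence coefficient $\eta$ of Ledford and Tawn (1996). Nolde and Wadsworth (2022) linked it to several further representations of extremal dependence, and it has since become a basis for inference (Wadsworth and Campbell, 2024).

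What is known about limit sets of max-stable laws comes from calculations with densities. Nolde and Wadsworth (2022) found a quadrilateral for the logistic model and a line segment for the Hüsler–Reiss model, and noted that the quadrilateral recurs in other examples. Simpson et al. (2021) treated bivariate spectral densities with power-law tails. Wadsworth and Campbell (2024) covered several multivariate families, including the asymmetric logistic, and Papastathopoulos et al. (2023) gave calculations in Laplace margins. To our knowledge, it has not been asked which sets can occur at all.

We answer this question for exponential margins. A max-stable law has a limit set exactly when its generalized Pareto law does. The latter set is a truncated cone, the former is obtained from it by a hull operation, and every cone in an explicit class occurs (Proposition 1). In two dimensions, only two real parameters and two binary choices remain, apart from the independent case (Proposition 2).

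The classification also constrains distributions that are merely attracted to a max-stable law. In general their limit sets can be changed drastically without changing the attractor (Balkema et al., 2012). Statistical theory, however, commonly assumes a polynomial speed of convergence. We show that this forces the limit set to be exactly conical above some level, and that the lowest such level determines the supremum of the attainable exponents (Proposition 3). For bivariate limit sets that omit $(1,1)$, the level is $\eta$.

Section 2 gives the background. Section 3 contains these results, with consequences for block maxima, dependence coefficients and Laplace margins. Examples follow in Section 4 and a discussion in Section 5.

## 2 Background and definitions

Throughout, $d\ge2$ and $D=\{1,\ldots,d\}$. Operations and inequalities on vectors are componentwise, and operations on sets are pointwise. We write $\mathbf 1=(1,\ldots,1)$, $x^+=x\vee0$ and $x^-=(-x)^+$.

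### 2.1 Max-stable and generalized Pareto vectors

Let $\vartheta>0$, and let $W$ be a random vector in $[0,\infty]^d$ with $\min_jW_j=0$ and $\mathbb P(W_j<\infty)>0$ for each $j$. Let $\Lambda$ be the image of $\vartheta e^{-r}dr\times\mathbb P(W\in dw)$, $r\in\mathbb R$, under $(r,w)\mapsto r\mathbf 1-w$. The componentwise maximum $M$ of a Poisson process with intensity $\Lambda$ is max-stable, with Gumbel margins of unit scale. Every such law arises in this way (Resnick, 1987, Chapter 5).

The margins can be made standard by a translation, and we assume this unless stated otherwise. The stable tail dependence function is then
$$\ell(v)=\Lambda\{y:y\not\le-\log v\}=d\int\max_j(v_jw_j)\,H(dw),\qquad v\in[0,\infty)^d,$$
where the spectral measure $H$ is a probability measure on the unit simplex with mean $\mathbf 1/d$.

The associated generalized Pareto vector is $Y=E\mathbf 1-W$, with $E$ standard exponential and independent of $W$ (Rootzén et al., 2018). The restriction of $\Lambda$ to $\{\max_jy_j>0\}$ is $\vartheta$ times the law of $Y$. Hence
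$$M^+\overset{d}{=}\bigvee_{i=1}^N\big(Y^{(i)}\big)^+,\tag{1}$$
where $N$ is Poisson with mean $\vartheta$, the $Y^{(i)}$ are independent copies of $Y$, and an empty maximum is zero. We write $M_E$ for $M$ transformed to standard exponential margins. The difference $M_E-M^+$ is bounded by a constant.

### 2.2 Speed of convergence

Let $X$ have standard exponential margins. We say that $X$ is *attracted with exponent* $\rho>0$ if, for some stable tail dependence function $\ell$,
$$\sup_{z\in[0,\infty]^d}\big|e^u\,\mathbb P(X\not\le u\mathbf 1+z)-\ell(e^{-z})\big|=O(e^{-\rho u}),\qquad u\to\infty.\tag{2}$$
This is the usual second-order assumption for estimating $\ell$; see, for example, Einmahl et al. (2012). The vector $M_E$ satisfies (2) with $\rho=1$. Indeed, $\ell$ is homogeneous and Lipschitz, so
$$\mathbb P(M_E\not\le u\mathbf 1+z)=1-\exp\big[-\ell\{-\log(\mathbf 1-e^{-u}e^{-z})\}\big]=e^{-u}\ell(e^{-z})+O(e^{-2u}).$$

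### 2.3 Limit sets

A random vector $X$ has *limit set* $G$ if a sample of $n$ copies, divided by $\log n$, converges in probability to the compact set $G$ in the Hausdorff distance. By Balkema et al. (2010), this is equivalent to the following two conditions:

(a) $n\mathbb P(X/\log n\notin O)\to0$ for every open set $O\supset G$;

(b) $n\mathbb P(X/\log n\in O)\to\infty$ for every open set $O$ that meets $G$.

Bounded perturbations of $X$ do not change $G$. The gauge function is $g(x)=\inf\{c>0:x\in cG\}$, and may be discontinuous or infinite. Let $\mathcal G$ be the class of compact subsets of $[0,1]^d$ that are star-shaped about the origin and have componentwise maximum $\mathbf 1$. Limit sets in exponential margins belong to $\mathcal G$, as do those of the vectors $Y^+$.

A family of random vectors $(\xi_t)$ has *rate* $p(x)$ at $x$ if the upper and lower limits of $-t^{-1}\log\mathbb P(\xi_t\in B)$, as $t\to\infty$, both tend to $p(x)$ as the neighbourhood $B$ shrinks to $x$. For an exponentially tight family, having a rate at every point is equivalent to the large deviation principle with good rate function $p$. Rates of independent families add, and by the contraction principle a continuous image $f(\xi_t)$ has rate $\min\{p(z):f(z)=x\}$. See Dembo and Zeitouni (1998, Lemma 1.2.18 and Theorems 4.1.11, 4.1.18 and 4.2.1).

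The link between limit sets and large deviations is known (de Valk, 2016). We record the form that we need.

**Lemma 1.** *Suppose that $\mathbb P(\|X\|>t)=O(e^{-ct})$ for some $c>0$. Then $X$ has a limit set if and only if $X/t$ has a rate at every point. The rate function is then the gauge function.*

*Proof.* A rate function $g$ of $X/t$ is necessarily homogeneous. The upper large deviation bound gives (a) for $G=\{g\le1\}$. The lower bound gives (b), because $\{g<1\}$ is dense in $G$.

Conversely, apply (a) and (b) with $n=\lfloor e^{ct}\rfloor$, for any $c>0$. The upper rate at $x$ is at most $c$ if $x\in cG$, and the lower rate is at least $c$ if $x\notin cG$. The two rates therefore agree, and equal the gauge function. ∎

## 3 Linking max-stability to the limit set

### 3.1 Cones and hulls

Call a closed set $K\subset[0,\infty]^d$ an *admissible cone* if

- $ck+r\mathbf 1\in K$ whenever $k\in K$, $c>0$ and $r\ge0$;
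- for each $j\in D$, some $k\in K$ has $k_j<\infty$.

Call $L$ *conical* if $L=(\mathbf 1-K)^+$ for an admissible cone $K$. Such a set is swept out by rays that start at vertices of the unit cube, with negative coordinates replaced by zero. Infinite coordinates of $k$ allow starting vertices other than $\mathbf 1$.

For compact subsets of $[0,1]^d$ and $s\in[0,1)$, define
$$Z_sG=\frac{(G-s\mathbf 1)^+}{1-s},\qquad L^\vee=\Big\{\bigvee_{i=1}^dt_ix^{(i)}:\ x^{(i)}\in L,\ t_i\ge0,\ \sum_it_i=1\Big\}.$$
The map $Z_s$ magnifies the part of $G$ above level $s$. We have $Z_sZ_{s'}=Z_{s''}$, where $1-s''=(1-s)(1-s')$. At most one weight $t_i$ can exceed $1/2$, so
$$Z_s(L^\vee)=Z_sL,\qquad L\in\mathcal G,\ s\ge1/2.\tag{3}$$

**Lemma 2.** *A set $L$ is conical if and only if $L\in\mathcal G$ and $Z_sL=L$ for all $s\in[0,1)$. Its cone is unique, and equals*
$$K=\{k\in[0,\infty]^d:(\mathbf 1-ck)^+\in L\text{ for all }c>0\}.\tag{4}$$

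*Proof.* A conical set is compact. It is star-shaped because $c(\mathbf 1-k)^+=(\mathbf 1-\{ck+(1-c)\mathbf 1\})^+$ for $c\in(0,1]$. Letting $c\to0$ in $ck$ shows that its componentwise maximum is $\mathbf 1$. It is invariant because $Z_s$ sends $(\mathbf 1-k)^+$ to $(\mathbf 1-k/(1-s))^+$.

Conversely, let $L\in\mathcal G$ be invariant and define $K$ by (4). This set is closed and stable under positive multiples. It is stable under adding $r\mathbf 1$ because $L$ is star-shaped, and $(\mathbf 1-K)^+\subset L$. Let $x\in L$. For each integer $m\ge1$, invariance under $Z_{1-1/m}$ gives $x=(\mathbf 1-k^{(m)})^+$ with $k^{(m)}\in m(\mathbf 1-L)$. Invariance also gives $(\mathbf 1-ck^{(m)})^+\in L$ for $c\ge1/m$. Any limit point $k$ of $(k^{(m)})$ therefore lies in $K$ and satisfies $x=(\mathbf 1-k)^+$. Thus $L=(\mathbf 1-K)^+$, which also shows that each coordinate is finite somewhere on $K$.

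Finally, let $K'$ be any admissible cone for $L$. Clearly $K'\subset K$. If $k\in K$, then for every $m$ there is $k'\in K'$ with $k'\wedge m\mathbf 1=k\wedge m\mathbf 1$. Since $K'$ is closed, $k\in K'$. ∎

### 3.2 Classification in any dimension

**Proposition 1.**

*(i) The max-stable vector $M_E$ has a limit set $G$ if and only if $Y^+$ has a limit set $L$. In that case $L$ is conical, $G=L^\vee$ and $L=(2G-\mathbf 1)^+$.*

*(ii) The map*
$$K\longmapsto\Big\{\bigvee_{i=1}^d\big(t_i\mathbf 1-k^{(i)}\big)^+:\ k^{(i)}\in K,\ t_i\ge0,\ \sum_it_i=1\Big\}$$
*is a bijection from the admissible cones onto the limit sets of max-stable laws in exponential margins.*

In particular, a set $G\in\mathcal G$ comes from a max-stable law exactly when $L=(2G-\mathbf 1)^+$ is conical and $G=L^\vee$.

The geometry can be understood as follows. Superposing the Poisson processes behind $n$ observations gives one such process, translated by $(\log n)\mathbf 1$. On the scale $\log n$ its points fill $\mathbf 1-K$, where $K$ records the directions in which they recede to $-\infty$. An observation may also contain several large points, each responsible for different coordinates. Points that occur with probabilities $n^{-t_i}$ can be found together in the sample when $\sum t_i<1$, and this produces the hull.

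The proof uses three lemmas, which we state generally enough for later use. The first handles the hull.

**Lemma 3.** *For each $t$, let $\xi_t^{(1)},\xi_t^{(2)},\ldots$ be i.i.d. in $[0,\infty)^d$. Let $N_t$ be an independent count with $\sup_t\mathbb EN_t^d<\infty$ and $\liminf_t\mathbb P(N_t=d)>0$. Suppose that $\xi_t^{(1)}$ satisfies the large deviation principle with good rate function $p$, where $p(0)=0$. Then so does $\bigvee_{i\le N_t}\xi_t^{(i)}$, with good rate function*
$$p^\vee(x)=\min\Big\{\sum_{i=1}^dp(x^{(i)}):\ \bigvee_{i=1}^dx^{(i)}=x\Big\}.\tag{5}$$
*If $p$ is the gauge function of $L\in\mathcal G$, then $p^\vee$ is that of $L^\vee$.*

*Proof.* Let $P_{t,r}$ be the law of the maximum of $r$ copies. Any componentwise maximum is attained by at most $d$ of its terms, so
$$\mathbb P(N_t=d)P_{t,d}(A)\le\mathbb P\Big(\bigvee_{i\le N_t}\xi_t^{(i)}\in A\Big)\le1_A(0)+\sum_{r=1}^d\mathbb E(N_t^r)P_{t,r}(A).$$
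By contraction, $P_{t,d}$ has good rate function $p^\vee$. For $r<d$ the rate function is at least $p^\vee$, because $p(0)=0$. Both large deviation bounds follow. For the last claim, $p^\vee$ is homogeneous and $\{p^\vee\le1\}=L^\vee$. ∎

The second lemma passes from a distribution to its attractor. For $G\in\mathcal G$ with gauge function $g$, and $\gamma>0$, put $g_\gamma(0)=0$ and
$$g_\gamma(x)=\min\{g(z):(z-\gamma\mathbf 1)^+=x\}-\gamma,\qquad x\ne0.$$
Then
$$\{g_\gamma\le c\}=\big((\gamma+c)G-\gamma\mathbf 1\big)^+,\qquad c\ge0.\tag{6}$$

**Lemma 4.** *Let $X$ have standard exponential margins and limit set $G$, and satisfy (2). Let $Y$ be the generalized Pareto vector associated with $\ell$. Then $Y^+$ has a conical limit set $L$, and $Z_sG=L$ for all $s\in(1/(1+\rho),1)$.*

*Proof.* For $z\ge0$ we have $\ell(e^{-z})=\vartheta\mathbb P(Y^+\not\le z)$. Consider a box $B\subset[0,\infty)^d$ that omits the origin and has sides of the form $[0,b]$ or $(a,b]$. Its indicator is a signed sum of at most $2^d$ indicators of sets $\{x\not\le z\}$. Taking $u=\gamma t$ in (2) therefore gives
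$$\vartheta\mathbb P(Y^+/t\in B)=e^{\gamma t}\,\mathbb P\{(X/t-\gamma\mathbf 1)^+\in B\}+O(e^{-\rho\gamma t}).$$
These boxes form a neighbourhood base at each $x\ne0$. By Lemma 1 and contraction, the lower and upper rates $\underline p$ and $\overline p$ of $Y^+/t$ satisfy
$$\min\{\underline p(x),\rho\gamma\}=\min\{\overline p(x),\rho\gamma\}=\min\{g_\gamma(x),\rho\gamma\}.$$
Both rates vanish at the origin. Since $\gamma$ is arbitrary, $\underline p=\overline p$, so $Y^+$ has a limit set $L$ by Lemma 1.

If $\rho\gamma>1$, the same identity and (6) give $L=\{g_\gamma\le1\}=Z_{\gamma/(1+\gamma)}G$. Thus $Z_sG=L$ for all $s>1/(1+\rho)$. It follows that $Z_rL=Z_rZ_sG=L$ for every $r$, so $L$ is conical by Lemma 2. ∎

The third lemma constructs distributions.

**Lemma 5.** *Let $G\in\mathcal G$ and $s\in[0,1)$, and suppose that $Z_sG$ is conical. Then there are a generalized Pareto vector $Y$, not necessarily standardized, a variable $S>0$ with $\mathbb P(S>u)\le(1+u)e^{-u}$, and a vector $X\ge0$ with limit set $G$, such that*
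$$(X-sS\mathbf 1)^+=(Y-sS\mathbf 1)^+.\tag{7}$$

*Proof.* Write $L=Z_sG=(\mathbf 1-K)^+$. By Lemma 2,
$$(G-s\mathbf 1)^+=(1-s)L=(L-s\mathbf 1)^+.\tag{8}$$
Take a sequence that is dense in $G\setminus\{0\}$. For each term $x$, choose a non-zero $y\in L$ with $(y-s\mathbf 1)^+=(x-s\mathbf 1)^+$. If the right-hand side is non-zero, this is possible by (8). Otherwise $s>0$, and any non-zero point of $sL$ will do. Write $y=(\mathbf 1-k)^+$ with $k\in K$, and put $a=\min_jk_j\in[0,1)$.

Select a term at random, the $m$th with probability $2^{-m}$, and let $x,y,k,a$ refer to that term. Given the selection, let $R>0$ have survival function $e^{-ar}/(1+r)$. With $E$ standard exponential and independent of everything else, set
$$S=E+aR,\qquad Y=S\mathbf 1-Rk=E\mathbf 1-R(k-a\mathbf 1).$$
The vector $W=R(k-a\mathbf 1)$ has minimum zero. Its $j$th coordinate is finite when $x_j>s$, which has positive probability. Hence $Y$ is a generalized Pareto vector. The bound on $S$ holds because $aR$ is stochastically smaller than a standard exponential variable.

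We define $X$ in two cases.

- If $S\le R\le S+1$, put $X_j=Y_j\vee sS$ when $x_j>s$, and $X_j=Sx_j$ when $x_j\le s$. When $x_j>s$ we have $k_j=1-x_j$, so $Sx_j-1\le Y_j\le Sx_j$. When $x_j\le s$ we have $Y_j\le Sy_j\le sS$. Thus (7) holds, and $\|X-Sx\|_\infty\le1$.
- Otherwise, note that $Y^+/S=(\mathbf 1-(R/S)k)^+\in L$. By (8) there is $x'\in G$ with $(x'-s\mathbf 1)^+=(Y/S-s\mathbf 1)^+$. Take the lexicographically smallest such point, which is a measurable choice, and put $X=Sx'$. Again (7) holds.

In both cases $X$ is within bounded distance of $SG$. The bound on $S$ gives condition (a).

For (b), fix a term $x$ of the sequence and $c\in(0,1)$. Consider the event that this term is selected, $ct\le R\le ct+1$, and $(1-a)R-1\le E\le(1-a)R$. The density of $R$ is at least $e^{-ar}/(1+r)^2$, so the event has probability at least $e^{-ct-o(t)}$. On it the first case applies, and $X=ctx+O(1)$. Taking $t=\log n$ proves (b), since the points $cx$ are dense in $G$. ∎

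*Proof of Proposition 1.* (i) If $M_E$ has a limit set, Lemma 4 with $\rho=1$ shows that $Y^+$ has a conical limit set. If $Y^+$ has a limit set $L$, then (1) and Lemmas 1 and 3 show that $M^+$, and hence $M_E$, has limit set $G=L^\vee$. By (3) and Lemma 2, $(2G-\mathbf 1)^+=Z_{1/2}G=L$.

(ii) The image of $K$ is $L^\vee$, where $L=(\mathbf 1-K)^+$. Apply Lemma 5 to $L$ with $s=0$. Then (7) reads $X=Y^+$, so $Y^+$ has limit set $L$. By (1) and Lemma 3, the positive part of the corresponding max-stable vector has limit set $L^\vee$. Standardizing the margins is a bounded perturbation, so $L^\vee$ is a max-stable limit set. The map is onto by (i), and one-to-one by (3) and Lemma 2. ∎

Within the logistic family, a narrower limit set corresponds to stronger dependence. There is no such relation across max-stable laws in general.

**Corollary 1.** *Let $G$ be a max-stable limit set containing $\mathbf 1$. The max-stable laws with limit set $G$ are weakly dense among all max-stable laws in exponential margins.*

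*Proof.* Let $H_G$ be a spectral measure that yields $G$, and let $H$ be any spectral measure. Let $H_\epsilon$ be the image of $H$ under $w\mapsto(1-\epsilon)w+\epsilon\mathbf 1/d$. Under $H_\epsilon$ the vector $W$ is bounded, so the limit set of $Y^+$ is the segment from $0$ to $\mathbf 1$. This lies in $L=(2G-\mathbf 1)^+$. The limit set of a finite mixture is the union of those of its components. Hence $(1-\epsilon)H_\epsilon+\epsilon H_G$ yields $L$, and so $G$. It converges weakly to $H$ as $\epsilon\to0$. ∎

### 3.3 The bivariate case

When $d=2$, we regard $H$ as the law of the first coordinate $w\in[0,1]$. Independent components give the triangle $\{x+y\le1\}$. The next result describes every other case, with the conventions $\log0=-\infty$ and $\infty\cdot0=0$.

**Proposition 2.** *Let $d=2$, and suppose that the components of $M_E$ are not independent. A limit set exists if and only if there are $a_1,a_2\in[0,\infty]$ such that, for every $c>1$,*
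$$\lim_{\epsilon\downarrow0}\frac{\log H\{\epsilon^c<1-w<\epsilon\}}{\log\epsilon}=a_1,\qquad\lim_{\epsilon\downarrow0}\frac{\log H\{\epsilon^c<w<\epsilon\}}{\log\epsilon}=a_2.\tag{9}$$
*For $x\ge y\ge0$, its gauge function is*
$$g(x,y)=\begin{cases}x+a_1(x-y),&H(\{1\})=0,\\ x+\min\{a_1(x-y),\,y\},&H(\{1\})>0.\end{cases}$$
*The symmetric formula, with $a_2$ and $H(\{0\})$, holds for $y\ge x$. All values of $a_1,a_2$ and all four patterns of atoms occur.*

Put $\theta_j=1/(1+a_j)$. The limit set consists of the quadrilateral with vertices
$$(0,0),\quad(\theta_1,0),\quad(1,1),\quad(0,\theta_2),$$
together with neither, one or both of the halves into which the diagonal cuts the triangle $\{x+y\le1\}$.

*Proof.* Let $U=Y_1-Y_2\in[-\infty,\infty]$. It is independent of $E$, and $Y^+=(E,(E-U)^+)$ when $U\ge0$. Its law is that of $\log\{w/(1-w)\}$ under the probability measure proportional to $\max(w,1-w)H(dw)$. The weight is bounded above and below. Hence the first condition in (9) is equivalent to
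$$U/t\text{ has rate }a_1u\text{ at every }u\in(0,\infty).\tag{10}$$
To pass from (9) to (10), use the intervals $(u-\delta,u+\delta)$. For the converse, use the lower bound on $(1,c)$ and a finite cover of $[1,c]$.

Let $x>y>0$. By independence, $Y^+/t$ has a rate at $(x,y)$ if and only if $U/t$ has one at $x-y$, and the two differ by $x$. A rate function of $U/t$ on $(0,\infty)$ is homogeneous, so has the form (10). By Proposition 1 and Lemma 1, condition (9) is necessary.

Now assume (9). The rate of $Y^+/t$ is $p(x,y)=x+a_1(x-y)$ for $x>y>0$. Since the components are not independent, $U$ is finite with positive probability, and so $p(x,x)=x$. On the axis,
$$p(x,0)=x+bx,\qquad b=\lim_{t\to\infty}-t^{-1}\log\mathbb P(U>t),$$
provided that this limit exists. If $H(\{1\})>0$, then $\mathbb P(U=\infty)>0$ and $b=0$. Otherwise $b=a_1$. Indeed, $\mathbb P(U>t)\ge\mathbb P(t<U<2t)$, and when $a_1>0$ the matching upper bound follows by summing over the intervals $((3/2)^it,\,2(3/2)^it)$, $i\ge0$. With the symmetric argument for $y>x$, the rate exists everywhere.

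It remains to evaluate (5) for $x\ge y$. One of the two points has the form $(x,y')$ with $y'\le y$. It costs at least $x+a_1(x-y)$, unless $y'=0$ and $H(\{1\})>0$. In that case it costs $x$, and the cheapest point that supplies the second coordinate is $(y,y)$, at cost $y$. This gives the stated formula.

Finally, $U$ may be given any law that is not concentrated on $\{\pm\infty\}$. Standardizing the margins translates $U$ and reweights its law by a factor bounded above and below. This changes neither (10) nor the pattern of atoms, so all cases occur. ∎

### 3.4 Speed of convergence in a domain of attraction

For any $G\in\mathcal G$, define
$$\sigma(G)=\inf\{s\in[0,1):Z_sG\text{ is conical}\},$$
with $\sigma(G)=1$ if there is no such $s$. By Lemma 2, $Z_sG$ is the same conical set for all $s\in(\sigma(G),1)$. We take $1/0=\infty$.

**Proposition 3.** *Let $G\in\mathcal G$.*

*(i) If a vector with standard exponential margins has limit set $G$ and is attracted with exponent $\rho$, then $\rho\le1/\sigma(G)-1$. Its max-stable attractor then has a limit set, equal to $(Z_sG)^\vee$ for any $s\in(\sigma(G),1)$.*

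*(ii) For every $0<\rho<1/\sigma(G)-1$, some vector with standard exponential margins has limit set $G$ and is attracted with exponent $\rho$.*

*Proof.* Part (i) follows from Lemma 4 and Proposition 1.

For (ii), choose $s$ with $\sigma(G)<s<1/(1+\rho)$, and take $X,Y,S$ from Lemma 5. By (7), $(X-u\mathbf 1)^+=(Y-u\mathbf 1)^+$ unless $S>u/s$. Hence, uniformly in $z\in[0,\infty]^d$,
$$\mathbb P(X\not\le u\mathbf 1+z)=\mathbb P(Y\not\le u\mathbf 1+z)+O(e^{-(1+\rho)u}).\tag{11}$$
Define $b_j\ge0$ by $e^{-b_j}=\mathbb Ee^{-W_j}$, so that $\mathbb P(Y_j>r)=e^{-r-b_j}$ for $r\ge0$. For $u\ge\max_jb_j$, we have
$$\mathbb P(Y+b\not\le u\mathbf 1+z)=e^{-u}\ell(e^{-z}),$$
where $\ell(v)=\mathbb E\max_j(v_je^{b_j-W_j})$ is a stable tail dependence function.

Transform $X$ to a vector $X'$ with standard exponential margins, randomizing at any atoms. By (11), $\mathbb P(X_j>r)$ is bounded above and below by multiples of $e^{-r}$ on $[0,\infty)$. Thus $X'-X$ is bounded, and $X'$ has limit set $G$.

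The events $\{X_j'>r\}$ and $\{X_j+b_j>r\}$ are nested, and their probabilities differ by $O(e^{-(1+\rho)r})$. Replacing $X'$ by $X+b$, and then $X+b$ by $Y+b$, therefore changes $\mathbb P(X'\not\le u\mathbf 1+z)$ by $O(e^{-(1+\rho)u})$, uniformly in $z$. This is (2). ∎

For $d=2$, the proof of Proposition 2 identifies the conical sets. They are the quadrilaterals above, with or without either unit segment on the axes, and the union of those two segments alone. There are thus two cases.

If $(1,1)\notin G$, then $Z_sG$ is conical exactly when it lies on the axes. So
$$\sigma(G)=\max_{(x,y)\in G}\min(x,y),$$
which is the geometric form of $\eta$ (Nolde, 2014). Part (i) then gives the bound $\rho\le1/\eta-1$ familiar from the model of Ledford and Tawn (1996).

If $(1,1)\in G$, then $\eta=1$ and the new coefficient carries further information. Under (2), the set $G$ must coincide with one of the quadrilaterals throughout the square $(1/(1+\rho),1]^2$. This accounts for the recurrence of the logistic shape among asymptotically dependent examples.

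### 3.5 Block maxima

Max-stable laws are the possible limits of laws of block maxima. Their limit sets have the corresponding property, with no assumption of attraction.

**Proposition 4.** *Let $X$ have standard exponential margins and limit set $G$, and let $B_m$ be the componentwise maximum of $m$ independent copies of $X$.*

*(i) If $\log m/\log n\to\gamma\in(0,\infty)$, then a sample of $n$ copies of $(B_m-(\log m)\mathbf 1)^+/\log n$ converges in probability onto*
$$G_\gamma=\Big\{\bigvee_{i=1}^d\big((\gamma+t_i)x^{(i)}-\gamma\mathbf 1\big)^+:\ x^{(i)}\in G,\ t_i\ge0,\ \sum_it_i=1\Big\}.$$

*(ii) In the Hausdorff distance, $G_\gamma$ converges as $\gamma\to\infty$ if and only if $Z_sG$ converges as $s\uparrow1$. The possible limits of $G_\gamma$ are exactly the max-stable limit sets.*

*Proof.* (i) Put $t=\log n$. The number of copies in a block with $\max_jX_j>\log m$ is binomial with mean in $[1,d]$, so it meets the conditions of Lemma 3. Given such an exceedance, $(X-(\log m)\mathbf 1)^+/t$ is exponentially tight and has rate function $g_\gamma$. The scaled block maximum therefore has rate function $g_\gamma^\vee$, and $\{g_\gamma^\vee\le1\}=G_\gamma$ by (6). Replacing each $t_i$ by $ct_i$, with $c\uparrow1$, shows that $\{g_\gamma^\vee<1\}$ is dense in $G_\gamma$. The large deviation bounds now give (a) and (b) for this array. These imply convergence, by a union bound and a finite cover of $G_\gamma$.

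(ii) As in (3), $Z_{1/2}G_\gamma=Z_sG$ with $s=(\gamma+1/2)/(\gamma+1)$. So convergence of $G_\gamma$ implies that of $Z_sG$.

Conversely, suppose that $Z_sG\to L$. For $t_i>0$, the $i$th term in the definition of $G_\gamma$ ranges over $t_iZ_{s_i}G$, where $s_i=\gamma/(\gamma+t_i)\ge\gamma/(\gamma+1)$. Hence $G_\gamma\to L^\vee$.

We check that $L$ is conical. Its componentwise maximum is $\mathbf 1$, and $Z_rL=\lim_sZ_rZ_sG=L$ for all $r$. For $x\in G$ and $c=1-r(1-s)$, we have $cx\in G$ and
$$Z_s(cx)=(Z_sx-r\mathbf 1)^+ +O(1-s).$$
In the limit, $(1-r)L=(L-r\mathbf 1)^+\subset L$. So $L$ is star-shaped, and Lemma 2 applies. By Proposition 1, $L^\vee$ is a max-stable limit set. Each such set occurs, since $G=L^\vee$ has $Z_sG=L$ for $s\ge1/2$. ∎

### 3.6 Coefficients $\lambda(\omega)$ and $\tau_C(\delta)$

Under the regular variation assumptions that define these coefficients, Nolde and Wadsworth (2022) express them through the gauge function as
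$$\lambda(\omega)=\min\{g(x):x\ge\omega\},\qquad\frac1{\tau_C(\delta)}=\min\{g(x):x\ge1\text{ on }C,\ x\le\delta\text{ off }C\}.$$
We take these expressions as definitions.

**Proposition 5.** *Let $G=L^\vee$ be a max-stable limit set with cone $K$, and let $p$ be the gauge function of $L$.*

*(i) We have $\lambda(\omega)=\min_\pi\sum_{A\in\pi}\max_{j\in A}\omega_j$. The minimum is over partitions $\pi$ of $\{j:\omega_j>0\}$ such that on each block some $k\in K$ is finite.*

*(ii) For non-empty $C\subset D$ and $\delta\in[0,1)$,*
$$\frac1{\tau_C(\delta)}=\min_\pi\sum_{A\in\pi}\{\delta+(1-\delta)c_{A,C}\},$$
*where $\pi$ ranges over partitions of $C$ and $c_{A,C}=\min\{p(x):x\ge1\text{ on }A,\ x=0\text{ off }C\}\in[1,\infty]$.*

*Proof.* Use (5), and assign each coordinate with a positive lower bound to a point that meets that bound. Each problem becomes a minimum over partitions, with a separate minimization of $p$ for each block $A$.

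In (i), a block costs at least $\max_A\omega_j$. If some $k\in K$ is finite on $A$, then $L$ contains a point equal to one on $A$, so this cost is attained. Otherwise no point of $L$ is positive on all of $A$, and the cost is infinite.

In (ii), Lemma 2 gives $((c+\delta)L-\delta\mathbf 1)^+=cL$ for $c>0$. Hence $\min\{p(z):(z-\delta\mathbf 1)^+=x\}=\delta+p(x)$ for $x\ne0$. The constraints for block $A$ say that $(z-\delta\mathbf 1)^+$ is at least $1-\delta$ on $A$ and zero off $C$. The cost is therefore $\delta+(1-\delta)c_{A,C}$. ∎

Thus $1/\tau_C$ is either infinite or concave and piecewise affine on $[0,1)$. The piecewise affine forms found for logistic-type models by Simpson et al. (2020) are a consequence of max-stability.

### 3.7 Laplace margins

Nolde and Wadsworth (2022) observed that inverted bivariate max-stable laws have gauge function $\ell$. Laplace margins display both tails at once, and the two gauge functions then add. The monotonicity assumption below holds, for example, if $H$ has a positive density inside the simplex.

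**Proposition 6.** *Suppose that $M_E$ has a limit set with gauge function $g$, and that $\ell$ is strictly increasing in each coordinate on $[0,\infty)^d$. Then $M$, transformed to standard Laplace margins, has a limit set with gauge function $g(x^+)+\ell(x^-)$, $x\in\mathbb R^d$.*

*Proof.* Up to bounded errors, the positive and negative parts of the transformed vector are $M^+$ and $e^{-M}$. Let $M'$ be the maximum of the Poisson points with $y\le0$, and put $A=e^{-M'}$. Then $A\ge e^{-M}$, the vector $A$ is independent of the points that determine $M^+$, and
$$e^{-\ell(v)}\le\mathbb P(A\ge v)\le e^{\vartheta-\ell(v)},\qquad v\ge0.\tag{12}$$
So the lower rate at $x$ is at least $g(x^+)+\ell(x^-)$.

For the reverse bound, suppose that $g(x^+)<\infty$, and let $p$ be the gauge function for $Y^+$. Write $x^+=\bigvee_{i\le r}x^{(i)}$, with $0\le r\le d$, each $x^{(i)}\ne0$ and $\sum_ip(x^{(i)})=g(x^+)$. For small $\delta>0$, set
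$$O_i=\{y:\|y^+-x^{(i)}\|_\infty<\delta\}-2\delta\mathbf 1.$$
A downward shift along $\mathbf 1$ increases $\Lambda$, so $\Lambda(tO_i)\ge e^{-tp(x^{(i)})-o(t)}$. Points of $O_i$ have a positive coordinate, and satisfy $y_j<-\delta$ whenever $x_j<0$.

Require that exactly $r$ Poisson points have a positive coordinate, the $i$th lying in $tO_i$, and that $tx^-\le A<t(x^-+\delta\mathbf 1)$. By (12) and strict monotonicity, the second requirement has probability at least
$$e^{-t\ell(x^-)}-\sum_je^{\vartheta-t\ell(x^-+\delta e_j)}\sim e^{-t\ell(x^-)},$$
where $e_j$ is the $j$th unit vector. The two requirements are independent. When both hold and $t$ is large, $e^{-M_j}=A_j$ if $x_j<0$, and $e^{-M_j}<\delta t$ otherwise. The transformed vector divided by $t$ is then within $4\delta$ of $x$. This gives the upper rate, and Lemma 1 completes the proof. ∎

## 4 Examples

### 4.1 Examples for $d=2$

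**The logistic model.** Here $a_1=a_2=1/\theta-1$ and there are no atoms. Proposition 2 gives the known gauge function $\theta^{-1}\max(x,y)+(1-\theta^{-1})\min(x,y)$. The diagonal segment and the unit square found by Nolde and Wadsworth (2022) are the cases $a_1=a_2=\infty$ and $a_1=a_2=0$.

**A max-stable law with no limit set.** Take $\mathbb P(U=2^i)$ proportional to $\exp(-2^i)$ for $i\ge1$. For $c\in(1,2)$, the interval $(t,ct)$ has probability zero along one sequence of $t$, and at least $e^{-2t}$ along another. Condition (9) fails.

**The Gaussian limit set.** For correlation $r\in(0,1)$, this set omits $(1,1)$ and is not the triangle, so it belongs to no max-stable law. We have $\sigma(G)=(1+r)/2$, and the supremum of the exponents in (2) is $(1-r)/(1+r)$.

**A mixture.** Nolde and Wadsworth (2022) display the union of a logistic quadrilateral and the set $\{x^{1/\kappa}+y^{1/\kappa}\le1\}$, where $\kappa\in(0,1]$. It is a max-stable limit set only when $\kappa=1$. For every $\kappa$, the coefficient $\sigma(G)$ is the smaller coordinate of the points where the two boundaries cross.

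**A curved tip.** Let $g(x,y)=\max(x,y)+|x-y|+(x-y)^2/(x+y)$. The set $G$ has a corner at $(1,1)$, but the edges that meet there are curved, so $\sigma(G)=1$. No distribution with this limit set satisfies (2) for any $\rho>0$.

### 4.2 Examples for $d\ge3$

**Curved sets.** Let $T$ be any non-empty closed subset of the unit simplex that is star-shaped about $\mathbf 1/d$. The closure $K$ in $[0,\infty]^d$ of the cone over $T$ is admissible. By Proposition 1, the corresponding limit set agrees with $\mathbf 1-K$ on $(1/2,1]^d$. The family of max-stable limit sets is therefore infinite-dimensional for $d\ge3$, and need not consist of polyhedra.

**The hull without boundary mass.** For $d=2$, the sets $L$ and $L^\vee$ agree unless $H$ charges an endpoint. For $d=3$, let $T$ consist of the segments from $\mathbf 1/3$ to $(1,2,2)/5$ and to $(2,1,2)/5$. Then $L$ is the union of the triangles with vertices $0$, $\mathbf 1$ and $e_j/2$, for $j=1,2$. The construction in Lemma 5 gives a finite $W$, so $H$ does not charge the boundary of the simplex. Nevertheless $(1/4,1/4,0)\in L^\vee\setminus L$.

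**The extremal-$t$ model.** Up to translation, the Poisson points are $r\mathbf 1+\nu\log V^+$, where $\nu>0$ and $V$ is a non-singular centred Gaussian vector (Opitz, 2013). Consider the points whose finite coordinates are those in $C$. Bound the Gaussian density above and below by multiples of spherical ones, and integrate over $r$. This shows that the density of $\Lambda$ on these points is within constant factors of $e^{-p_C(y)}$, where
$$p_C(y)=\max_{i\in C}y_i+\frac1\nu\sum_{j\in C}\Big(\max_{i\in C}y_i-y_j\Big).$$
Hence $p(x)=p_C(x)$, with $C$ the support of $x$. Removing indices from $C$ cannot increase $p_C$, so (5) becomes
$$g(x)=\min_\pi\sum_{C\in\pi}p_C(x),$$
where $\pi$ ranges over partitions of the support of $x$. The limit set does not depend on the correlations. A minimum over partitions also appears in the asymmetric logistic calculation of Wadsworth and Campbell (2024).

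## 5 Discussion

The two tails of a max-stable law have very different geometry. Under the assumptions of Proposition 6, the lower tail displays the function $\ell$, which determines the law and is the support function of the dependency set of Molchanov (2008). The upper tail retains only a cone, which reflects the decay of the spectral measure near the boundary of the simplex. By Corollary 1, a limit set containing $\mathbf 1$ yields no non-trivial closed bounds on summaries such as extremal coefficients.

Proposition 3 bears on the choice of models. An asymptotically dependent bivariate gauge function is compatible with the usual second-order assumption only if its unit level set is exactly straight on each side of $(1,1)$. The length of the straight edges limits the exponent. The limit set does not guarantee that a particular distribution achieves this exponent, and we have not determined when the endpoint $1/\sigma(G)-1$ is attained.

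For $d\ge3$, our existence criterion is stated through the generalized Pareto vector, and we have not reduced it to a condition as explicit as (9). Limit sets of max-stable processes in function spaces also remain to be described.
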